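# How many pigeons can one step remove? The limits of Cook-style proofs of the Pigeonhole Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Cook's proof of the Pigeonhole Principle, and its DRAT refinement by Grosof, Zhang, and Heule, repeatedly define a pigeonhole formula with one pigeon fewer. We determine how much can be gained by removing many pigeons at once. We consider steps that define the new variables directly from the old ones, make each new pigeon depend on at most a quarter of the old pigeons, and obtain the new hole constraints from the old hole constraints.

If its definitions are monotone, as Cook's are, such a step needs $2^{\Omega(k^{1/17})}$ clauses to remove $k$ pigeons. Underlying this bound is an incompressibility theorem for the pigeonhole search problem: a deterministic many-one reduction with $d$ queries lowers the number of holes by only $O(d^8)$.

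We also find the optimal leading constant for DRAT proofs built from such steps, monotone or not, when each intermediate formula may omit logarithmically many variables. With at most $k$ pigeons removed per step, for fixed $k$, the optimal length is $(1/3+1/k+o(1))n^3$. With no limit, it is $(1/3+o(1))n^3$. The previous constant was $5/2$.

## 1 Introduction

Hand-made refutations show which kinds of reasoning a SAT solver could profit from. Once such a refutation is known, it is useful to know how far its idea can be pushed, and where a different idea becomes necessary.

The standard test case is the Pigeonhole Principle formula PHP($n$). Haken [11] showed that its resolution proofs have exponential length. With new variables, Cook [6] obtained length $O(n^4)$ by defining PHP($n-1$) from PHP($n$) and recursing. In the DRAT format [16], Heule and Biere [12] and Bryant, Biere, and Heule [4] produced proofs of cubic length by other methods.

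Grosof, Zhang, and Heule [10] returned to Cook's recursion and reached $\frac52n^3+O(n^2)$ clauses. They believed this to be optimal among recursive proofs that remove one pigeon per step, and they left open the effect of removing several. The potential gain is large: a step that halved the formula with $O(n^2)$ clauses would give a quadratic proof.

The same question arises for the search problem of finding two pigeons in one hole, which underlies the class PPP. Fleming, Grosser, Pitassi, and Robere [8] and Jain, Li, Robere, and Xun [13] rule out query-efficient reductions between different variants of this problem. Pietrzak [15] bounds the output length of hash function combiners, up to a logarithmic number of bits. For a $d$-query reduction from $n$ holes to $m$ holes of the same problem, the only earlier bound we know is $m=\Omega(n/d)$, which follows by solving the small instance exhaustively. That bound would allow halving with a constant number of queries.

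This leads to our question:

> What does it cost to remove $k$ pigeons in one step, and how short can a proof made of such steps be?

Section 2.3 defines *steps* and *Cook-style proofs*. A step defines the new variables directly from the old ones and obtains the new hole constraints from the old ones. Each new pigeon depends on at most a quarter of the old pigeons, and each formula may omit logarithmically many variables. Our lower bounds on clauses concern this style, not arbitrary DRAT proofs. Our contributions are as follows:

- In Section 4, we prove that a monotone step removing $k$ pigeons needs $2^{\Omega(k^{1/17})}$ clauses. We also prove that deterministic many-one reductions with $d$ queries satisfy $m\ge n-O(d^8)$.
- In Section 5, we prove that any step removing $k$ pigeons from PHP($n$), $n\ge8$, needs $kn(n-1)$ clauses that combine two or more old variables. Cook's step meets this bound exactly.
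- In Section 6, we give matching DRAT proofs. The optimal leading constant of the style is $4/3$ with one pigeon per step, and $1/3$ in general.

## 2 Background

### 2.1 CNF formulas and DRAT

A *clause* is a disjunction of literals, and a *term* is a conjunction of literals. The negation of a term $T$ is the clause $\overline T$. A clause is *RUP* for a formula if assuming its negation leads unit propagation to a conflict. A clause is *RAT* on one of its literals if all its resolvents on that literal are tautologies or RUP.

A DRAT proof adds RUP and RAT clauses, may delete clauses, and ends with the empty clause. Its *length* is the number of clauses added. Logarithms are binary, and $(g)_a=g(g-1)\cdots(g-a+1)$.

### 2.2 Pigeonhole formulas

PHP($n$) has $n+1$ pigeons, $n$ holes, and a variable $x_{ph}$ for each pigeon $p$ and hole $h$. Its clauses are the pigeon clauses $\bigvee_h x_{ph}$ and the hole clauses $\overline x_{ph}\vee\overline x_{qh}$ for $p\ne q$. A *pigeonhole formula of size $n\ge1$* is PHP($n$) with at most $\log n$ variables omitted, that is, set to false.

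We view the variables as the edges of a bipartite graph whose vertices are the pigeons and holes. A matching is identified with the assignment that makes exactly its edges true. A vertex is *free* in a matching if it is unmatched. Two matchings are *compatible* if their union is a matching.

### 2.3 Cook-style steps and proofs

Consider an old pigeonhole formula of size $n$ and a new one of size $m\le n$, with variables $x'_{ij}$. A *defining clause* has the form $x'_{ij}\vee\overline T$, where $T$ is a term in the old variables. We call $T$ a term of $x'_{ij}$ and of the new pigeon $i$. Clauses for the converse implication may be present, but we do not charge for them.

A *step* is a set of defining clauses for which each new pigeon $i$ has a set $S_i$ of at most $n/4$ old pigeons such that:

- **(P)** The terms of $i$ mention only pigeons of $S_i$, and every matching that covers $S_i$ satisfies one of them.
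- **(H)** No matching satisfies both a term of $x'_{ij}$ and a term of $x'_{i'j}$ with $i\ne i'$.

The step *removes* $n-m$ pigeons. It is *monotone* if its terms contain only positive literals. Some limit on $S_i$ is needed, because the whole old formula is unsatisfiable and so implies everything.

A *Cook-style proof* is a DRAT proof of PHP($n$) that passes through pigeonhole formulas of sizes $n=n_0\ge n_1\ge\dots\ge n_r$ on disjoint variables, with $n_r\le\sqrt n$. For each new formula, it adds the defining clauses of a step from the previous one. For each new hole, it adds a CNF encoding of "at most one pigeon," with auxiliary variables private to that hole. It may add any other clauses. The proofs in [6] and [10] are of this kind, with monotone steps and $|S_i|=2$.

As an example, take pigeons $a_1,\dots,a_k$ and holes $b_1,\dots,b_k$, where $k+1\le n/4$. For each other pigeon $p$ and hole $h$, give $x'_{ph}$ the term $x_{ph}$ and all terms
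$$x_{pb_{t_1}}\wedge x_{a_{t_1}b_{t_2}}\wedge\dots\wedge x_{a_{t_r}h}\qquad(t_1,\dots,t_r\text{ distinct}).$$
Following a path forward from $p$ gives (P), and following it backward from $h$ gives (H). This monotone step removes $k$ pigeons with $O(k!\,n^2)$ clauses. For $k=1$ it is Cook's step, and in cryptography it is known as cycle walking [2].

## 3 High-level Overview

Our first result says that the explosion in this example cannot be avoided.

**Theorem 1.** *Suppose a step has $c$ defining clauses, and the negative literals of each term mention at most $w_0$ pigeons. Then it removes $O((w_0+\log c)^{17})$ pigeons. In particular, a monotone step that removes $k$ pigeons has $2^{\Omega(k^{1/17})}$ defining clauses.*

Hence a polynomial-length Cook-style proof with monotone steps needs $\Omega(n/\log^{17}n)$ steps.

Let PIGEON($n$) be the problem of finding a collision in a function $f$ from $n+1$ pigeons to $n$ holes. A *$d$-query reduction* to PIGEON($m$) deterministically computes each value of a new instance $f'$ with at most $d$ queries to $f$. With at most $d$ queries, it also turns any collision of $f'$ into a collision of $f$. Cycle walking achieves $d=O(n-m)$ for $m<n$.

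**Theorem 2.** *Every $d$-query reduction from PIGEON($n$) to PIGEON($m$), $d\ge1$, has $n-m=O(d^8)$.*

Both theorems come from one argument. Nearly all new pigeons can be placed simultaneously, so a small partial matching cannot make many new holes unusable. We show that it can if $n-m$ is large.

We start with new holes that stay empty while certain old holes stay empty. We take one such old hole for each, and imagine all free old pigeons crowding into these few old holes. If each arrival sufficed to fill the corresponding new hole, there would be as many new pigeons as free old pigeons. So some arrival does not suffice, and its new hole must wait for a further old hole. A new hole can be put off in this way only $O(d^2)$ times before it becomes unusable.

Our last result concerns total length, and allows terms with arbitrary signs.

**Theorem 3.** *For fixed $k\ge1$, the shortest Cook-style proof of PHP($n$) whose steps remove at most $k$ pigeons has length $(\frac13+\frac1k+o(1))n^3$. The shortest Cook-style proof overall has length $(\frac13+o(1))n^3$.*

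## 4 Our lower bound on removing many pigeons

### 4.1 Query trees

Let $G$ be a bipartite graph on $n+1$ pigeons and $n$ holes. We call $G$ *$\ell$-dense* if each vertex misses at most $n/4$ of its possible edges, and any $\ell$ pigeons and $\ell$ holes span an edge. In this section, all matchings lie in $G$.

Each inner node of a *query tree* asks for the hole of a pigeon not yet asked about. It has one child for each neighbor of that pigeon not yet used on the path. We identify a leaf with the matching along its path.

A *tree reduction* to size $m$ consists of $m+1$ query trees whose leaves have *colors* in $\{1,\dots,m\}$, such that leaves of different trees with the same color are incompatible. The trees stand for new pigeons, and the colors for new holes. Distinct leaves of one tree are always incompatible, so all leaves of one color are pairwise incompatible.

**Proposition 4.** *If an $\ell$-dense graph has a tree reduction to size $m$ of depth at most $d$, where $d\ge 1$, then $n-m=O(\ell d^8)$.*

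We prove this in Sections 4.2–4.5, and deduce Theorems 1 and 2 in Section 4.6.

### 4.2 Placing almost all new pigeons

**Lemma 5.** *Let $G$ be $\ell$-dense and $m<n$. For each $i\in[0,m]$, suppose we have a set of matchings with at most $w$ edges, $w\ge1$, called certificates of $i$. Suppose also that some query tree of depth at most $n/4$ has a certificate of $i$ inside every leaf. Then every matching $\rho$ with $|\rho|\le n/10$ extends to a matching that contains certificates of all but fewer than $7w$ indices.*

*Proof.* Let $\mathcal M$ be the set of extensions of $\rho$ that fill all holes. It is nonempty: deleting $\rho$ and one more pigeon leaves a balanced bipartite graph in which each vertex is adjacent to at least half of the other side, so Hall's theorem applies.

Each $f\in\mathcal M$ has one free pigeon. A *switch* moves that pigeon into a neighboring hole outside $\rho$ and evicts the occupant. Switches are reversible, and each $f$ has at least $0.65n$ of them.

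Let $U_i\subseteq\mathcal M$ consist of the matchings with no certificate of $i$. When tree $i$ is run on $f\in U_i$, it must eventually ask about the free pigeon, and we stop it there. Suppose $f,f'\in U_i$ differ by a switch, with free pigeons $p$ and $q$ respectively. The two runs agree until one of $p,q$ is asked about, say $q$. Then $q$ is among the at most $n/4$ pigeons on the run for $f$, and $f'$ is determined by $f$ and $q$. So there are at most $n|U_i|/4$ such unordered pairs, and at least $0.15n|U_i|$ switches leave $U_i$.

Conversely, each $f'\notin U_i$ contains a certificate of $i$, and a switch into $U_i$ must remove one of its at most $w$ edges. Thus $0.15n|U_i|\le w|\mathcal M|$. Summing over the at most $n$ indices gives $\sum_i|U_i|<7w|\mathcal M|$. ∎

Through Section 4.5, fix a tree reduction as in Proposition 4, and put
$$s=2d^2,\qquad g_0=s+d+1,\qquad L=g_0\ell(s+1),\qquad K=s(s+1)L .$$
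Then $K=O(\ell d^8)$. Assume for a contradiction that $n-m\ge30K$.

Until the final use of Lemma 5, every matching we build has at most $3K$ edges, and we never need to avoid more than $K$ further holes. So a free vertex always has a suitable free neighbor, and more than $m+1$ pigeons are always free.

### 4.3 Searching for a leaf of a given color

The *search for color $j$* asks about both pigeons and holes. Each answer is either an edge at the vertex asked about or, for a hole, "empty." The answers so far form a matching $\gamma$ and a set $E$ of empty holes, which must be free in $\gamma$. A leaf is *alive* if it has color $j$, is compatible with $\gamma$, and avoids $E$.

While some alive leaf is not contained in $\gamma$, the search takes the first such leaf $\sigma$. It asks about the vertices of $\sigma$ in a fixed order, skipping those already accounted for. This is the usual conversion of certificates into a decision tree [3].

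If $\sigma$ survives the round, it is contained in $\gamma$. Any other alive leaf clashes with $\sigma$ at a vertex settled in this round, so it either dies or gains an edge in $\gamma$. Hence there are at most $d$ rounds and at most $s$ questions. At the end, either $\gamma$ contains a leaf of color $j$, or no leaf is alive.

In the second case we call $(\gamma,E)$ a *failed run*. Its *rank* is the number of answers before the first "empty," and its *key* is the hole that received that first "empty." If $E=\emptyset$, the rank is $\infty$. A run *fits* a matching $\rho$ if $\gamma$ is compatible with $\rho$ and all holes of $E$ are free in $\rho$. It then fits every subset of $\rho$.

**Lemma 6.** *Let $(\gamma,E)$ be a failed run for color $j$ with finite rank $r$ and key $h$. If $\rho\supseteq\gamma$ fills $h$, then every failed run for $j$ that fits $\rho$ has rank greater than $r$.*

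*Proof.* A run that fits $\rho$ answers as $\rho$ does at every vertex matched by $\rho$. The search is deterministic, so its first $r$ questions and answers are those of $(\gamma,E)$. The next question is $h$, and its answer is now an edge. ∎

### 4.4 The mass of a color

A *pool* for a matching $\rho$ consists of $g\ge d$ disjoint sets of free holes, called *groups*. It also specifies, for every free pigeon $p$ and every group $u$, a neighbor $h(p,u)\in u$ of $p$.

Any $g$ disjoint groups of $\ell$ free holes can be *completed* to a pool. By density, fewer than $g\ell$ free pigeons lack a neighbor in some group, and we extend $\rho$ by matching these pigeons to other holes.

Give a leaf $\sigma$ the weight $1/(g)_a$ if $\sigma\setminus\rho$ consists of $a$ edges $(p,h(p,u))$ with free pigeons $p$ and distinct groups $u$. Give all other leaves weight $0$. The *mass* $\mu_j$ is the total weight of the leaves of color $j$. These weights adapt the standard Sherali–Adams pseudo-distribution for the Pigeonhole Principle [7].

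When $g>d$, *fixing* $(p,u)$ means adding $(p,h(p,u))$ to $\rho$ and removing the group $u$. We write $\mu_j^{p,u}$ for the resulting mass. We need four facts:

- **(M1)** $\sum_j\mu_j=m+1$.
- **(M2)** If $\rho$ contains a leaf of color $j$, then $\mu_j=1$. If no leaf of color $j$ is compatible with $\rho$, then $\mu_j=0$.
- **(M3)** For every free pigeon $p$, we have $\mu_j=\frac1g\sum_u\mu_j^{p,u}$.
- **(M4)** If every leaf of color $j$ with positive weight uses the hole $h\in u$, then $\mu_j=\frac1g\sum_{p:\,h(p,u)=h}\mu_j^{p,u}$.

For (M1), walk down a tree, answering by $\rho$ where possible and otherwise by $h(p,u)$ for a uniformly random unused group $u$. Each leaf is reached with probability equal to its weight. Fact (M2) holds because leaves of one color are pairwise incompatible.

For (M3) and (M4), consider what fixing $(p,u)$ does to a leaf. Weight zero stays zero. If the leaf has positive weight and contains $(p,h(p,u))$, its weight is multiplied by $g$. If it uses neither $p$ nor $u$, its weight is multiplied by $g/(g-a)$. Otherwise its weight becomes zero. Summing over $u$, or over $p$, gives the two identities.

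**Lemma 7.** *If $\mu_j\ne1$ for a pool for $\rho$ with at least $s+d$ groups, then some failed run for $j$ fits $\rho$.*

*Proof.* We enlarge $\rho$, keeping $\mu_j\neq1$, and maintain a set $B$ of free holes, initially empty. While some leaf $\sigma$ of color $j$ is compatible with $\rho$ and avoids $B$, we perform a round:

1. Let $V$ be the vertex set of $\sigma\setminus\rho$, which is nonempty by (M2). Add its holes to $B$.
2. For each pigeon $p\in V$ in turn, use (M3) to fix a pair $(p,u)$ that keeps $\mu_j\ne1$.
3. Remove the holes that are now matched from $B$.

The sets $V$ of different rounds are disjoint, since their vertices remain matched or in $B$. A leaf is never chosen twice, because the second time it would be contained in $\rho$.

A later leaf therefore clashes with each earlier one. Being compatible with $\rho$, it clashes at a vertex of the earlier set $V$. It also meets its own set $V$, and it has at most $2d$ vertices. So there are at most $2d$ rounds and at most $s$ fixings, and (M3) always has more than $d$ groups available.

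At the end, every leaf of color $j$ compatible with $\rho$ meets $B$. Now run the search for $j$, answering by $\rho$ where possible. Declare any other hole asked about empty, and send any other pigeon asked about to an unused hole outside $\rho$ and $B$. The resulting matching is compatible with $\rho$ and avoids $B$, so it contains no leaf of color $j$. The run fails, and it fits $\rho$. ∎

### 4.5 Making colors unusable

**Lemma 8.** *Let $0\le r\le s$. Let $J$ be a set of at most $(s+1-r)L$ colors, and let $\rho$ be a matching with $|\rho|\le s|J|$. Then some color outside $J$ has a failed run of rank at least $r$ that fits $\rho$.*

*Proof.* We use induction on $r$.

For $r=0$, run the search for each color of $J$ in turn. Answer by $\rho$ where possible and by new edges otherwise, never by "empty," and add the answers to $\rho$. Then complete any $g_0$ disjoint groups of $\ell$ free holes to a pool. By (M2), each color of $J$ has mass at most $1$. By (M1), some color has mass greater than $1$, and we apply Lemma 7 to it.

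Now assume the statement for $r$, and let $J$ and $\rho$ satisfy the bounds for $r+1$.

*Collecting runs.* Apply the statement for $r$ a total of $L$ times. After obtaining a run $(\gamma_t,E_t)$ for a color $j_t$, add $j_t$ to the excluded colors. Also add $\gamma_t$ to the matching, and temporarily fill each hole of $E_t$ with a free pigeon. This adds at most $s$ edges, so the next application is allowed. If one of the runs has rank greater than $r$, we are done. Otherwise, each has rank $r$ and a key $h_t$.

*Separating the runs.* The sets $E_t$ are pairwise disjoint, and $\gamma_t$ avoids $E_{t'}$ for $t'\ge t$. Moreover, $\gamma_t$ meets at most $s$ of the earlier sets $E_{t'}$. Scan the runs from last to first. Keep each run that has not been discarded, and discard the earlier runs whose empty holes it uses. Stop after keeping $L/(s+1)=g_0\ell$ runs.

Let $\rho'$ be the union of the original $\rho$ and the kept matchings $\gamma_t$. All holes in the kept sets $E_t$ are free in $\rho'$. Split the kept keys into $g_0$ groups of size $\ell$. Complete them to a pool, extending $\rho'$ only outside the kept sets $E_t$.

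*Counting.* Consider a kept run and a leaf of color $j_t$ with positive weight. The leaf is compatible with $\gamma_t$, so it meets $E_t$. Its holes lie in $\rho'$ or in the pool, and the only such hole in $E_t$ is $h_t$. Thus (M4) applies to $j_t$ and $h_t$.

Let $j(p,u)$ be the color of the kept run with key $h(p,u)$. The kept colors are distinct, so (M1) gives
$$\frac1{g_0}\sum_u\ \sum_{p\text{ free}}\mu_{j(p,u)}^{p,u}\;=\;\sum_{t\text{ kept}}\mu_{j_t}\;\le\;m+1 .$$
There are more than $m+1$ free pigeons, so some summand on the left is less than $1$. Fix that pair $(p,u)$, which leaves $s+d$ groups. Lemma 7 gives a failed run for $j(p,u)\notin J$ that fits $\rho'\cup\{(p,h(p,u))\}$. It fits $\rho$, and by Lemma 6 its rank exceeds $r$. ∎

*Proof of Proposition 4.* A failed run of rank at least $s$ has no empty holes, so no leaf of its color is compatible with its matching. Since $L\ge7d$, we can apply Lemma 8 with $r=s$ a total of $7d$ times, accumulating the colors and matchings. This gives a matching $\rho$ with at most $7ds$ edges that rules out $7d$ colors.

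Apply Lemma 5 with the leaves as certificates. Some extension of $\rho$ contains leaves of more than $m+1-7d$ trees. These leaves have distinct colors, but only $m-7d$ colors remain. This contradiction shows that $n-m<30K$. ∎

### 4.6 From reductions and steps to query trees

*Proof of Theorem 2.* We may assume $3d+2\le n$. Restrict the computations of the values of $f'$ to collision-free answers. This gives $m+1$ query trees on the complete graph, with leaves colored by the computed value.

Suppose two compatible leaves of different trees had the same color. Run the procedure that translates this collision back, extending the two leaves to a matching as it asks its queries. Extend the matching to the two pigeons that it outputs. The reduction then fails on any $f$ that agrees with this matching. So the trees form a tree reduction, and Proposition 4 applies with $\ell=1$. ∎

*Proof of Theorem 1.* We may assume that $n$ is large and $m<n$. Lemma 9 below, whose proof is independent of this section, then gives $c\ge n$. Put
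$$\ell=2\lceil\log(n+1)\rceil,\qquad w_1=\lceil11(1+\log c)\rceil,\qquad w=w_0+w_1 .$$
We may also assume $w^2\le n/1000$, since otherwise $n-m=O(w^2)$.

*Eliminating long terms.* Passing to a subgraph is a standard tool for pigeonhole formulas [1]. Obtain $G$ by deleting each edge of the old formula independently with probability $1/16$. Then:

- By Chernoff's bound, with probability $1-o(1)$ each vertex misses at most $n/8$ edges.
- Some $\ell$ pigeons and $\ell$ holes span no edge with probability at most $(n+1)^{2\ell}16^{-\ell^2/2}=o(1)$.
- Some term with more than $w_1$ positive literals keeps all those edges with probability at most $c(15/16)^{w_1}\le1/2$.

Fix a graph $G$ for which the first event occurs and the other two do not. A *certificate* for $(i,j)$ is a matching in $G$ that satisfies a term of $x'_{ij}$ and covers exactly the pigeons mentioned in that term. It has at most $w$ edges, and all its extensions satisfy the term.

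By (H), certificates for $(i,j)$ and $(i',j)$ with $i\neq i'$ are incompatible. By (P), every matching covering $S_i$ contains a certificate of $i$. So Lemma 5 applies, using the tree that asks about all of $S_i$.

*Making the new hole unique.* Say that a matching *doubles* $i$ if it contains certificates of $i$ for two different new holes. Start with $\rho_0=\emptyset$. While possible, add two certificates that keep $\rho_0$ a matching and double a further new pigeon.

This happens fewer than $7w$ times. Otherwise, after $7w$ additions we would have $|\rho_0|\le14w^2$, and every extension would contain certificates of at most $m-7w$ new pigeons, contradicting Lemma 5. At the end, if $i$ is not doubled, its certificates for different holes clash whenever both are compatible with $\rho_0$.

*Building the trees.* Let $G'$ be $G$ without the vertices of $\rho_0$. It is $\ell$-dense. For a doubled pigeon $i$, use a tree of depth zero, colored by the new hole of one of its certificates inside $\rho_0$.

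For any other $i$, the tree proceeds in $4w+1$ rounds. Let $\rho$ be $\rho_0$ together with the answers so far, and let $B$ be a set of free holes, initially empty. In each round, choose a certificate $\sigma$ of $i$ that is compatible with $\rho$ and avoids $B$. One exists, since $\rho$ can be extended greedily to cover $S_i$ while avoiding $B$. Let $V$ be the vertex set of $\sigma\setminus\rho$. Add its holes to $B$, ask about its pigeons, and remove the newly matched holes from $B$. Color each leaf by the new hole $j$ of its last certificate. The depth is at most $5w^2$.

The sets $V$ are disjoint. A certificate of $i$ that is compatible with the current $\rho$ meets the set $V$ of every earlier round whose certificate was for a different hole. Applied to the last certificate, this shows that at most $2w$ rounds were for holes other than $j$. So at least $2w+1$ rounds were for $j$, and no certificate can meet all their sets $V$. Hence every certificate of $i$ that is compatible with $\rho_0$ and the leaf is for $j$.

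Consequently, a matching with at most $25w^2$ edges that contains $\rho_0$ and a leaf of tree $i$ of color $j$ is compatible with a certificate for $(i,j)$. For doubled $i$ this is immediate. For other $i$, extend the matching to cover $S_i$.

If two compatible leaves of trees $i\ne i'$ had color $j$, we could apply this observation first to $i$, add the certificate, and then apply it to $i'$. This would give compatible certificates for $(i,j)$ and $(i',j)$, which is impossible. So we have a tree reduction on $G'$, and Proposition 4 yields
$$n-m\le|\rho_0|+O\big(\ell(5w^2)^8\big)=O\big((w_0+\log c)^{17}\big).\qquad∎$$

## 5 Counting Clauses

### 5.1 One step

**Lemma 9.** *Consider a step that removes $k\ge1$ pigeons from a formula of size $n\ge8$ with $z$ omitted variables. At least*
$$\Big(k-\frac{2z}n\Big)\Big(1-\frac zn\Big)\,n(n-1)$$
*of its defining clauses have terms with two or more positive literals. In total it has at least $(1-o(1))(k+1)n^2$ defining clauses whose terms have a positive literal, uniformly in $k$.*

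For $z=0$ the first bound is $kn(n-1)$. Cook's step has exactly $n(n-1)$ such clauses.

*Proof.* We count matchings that fill all holes, which are Haken's critical assignments [11]. Let $\mathcal M_p$ be the set of those that leave $p$ free, and let $z_p$ be the number of omitted variables of $p$. Call $p$ *full* if $z_p=0$.

If $q$ is full, handing the hole of $p$ to $q$ injects $\mathcal M_q$ into $\mathcal M_p$. So all full pigeons $q$ have the same value $M=|\mathcal M_q|$, and $|\mathcal M_p|\ge M$ for every $p$. A union bound gives $M\ge(1-z/n)\,n!$.

For a new pigeon $i$, let $Q_i$ be the set of full pigeons outside $S_i$, so that $|Q_i|\ge n/2$. For each $q\in Q_i$ and $f'\in\mathcal M_q$, use (P) to select a defining clause of $i$ whose term is satisfied by $f'$. Let $e_i$ be the average number of positive literals in the selected term.

Suppose $f\in\mathcal M_p$ satisfies no term of $i$. For all but $z_p$ choices of $q\in Q_i$, we can move $p$ into the hole $h$ of $q$ and obtain some $f'\in\mathcal M_q$. The term selected for $f'$ is false in $f$ and does not mention $q$. It therefore contains the positive literal $x_{ph}$. The matching $f'$ and this literal determine $f$, so $f$ contributes at least $(1-2z_p/n)/M$ to $e_i$.

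By (H), every $f$ satisfies no term of some new pigeon. Hence
$$\sum_i e_i\ \ge\ \sum_p\frac{|\mathcal M_p|}{M}\Big(1-\frac{2z_p}n\Big)\ \ge\ n+1-\frac{2z}n .\tag{1}$$

A clause whose term has $a$ positive literals is selected with probability at most $1/((1-z/n)(n)_a)$, and only if $a\le n/4$. For $2\le a\le n/4$ we have $(a-1)/(n)_a\le1/(n)_2$. Let $c_1$ count the defining clauses with $a=1$, and $c_2$ those with $a\ge2$. Subtracting $m+1$ from (1) gives
$$k-\frac{2z}n\ \le\ \sum_i(e_i-1)\ \le\ \frac{c_2}{(1-z/n)\,n(n-1)},$$
which is the first claim.

Since $a\le2(a-1)$ for $a\ge2$, (1) also gives $c_1+2c_2/(n-1)\ge(1-o(1))n^2$. Adding $1-2/(n-1)$ times the bound on $c_2$ proves the second claim. ∎

### 5.2 A whole proof

Consider a step from size $\nu>\sqrt n$ that removes $\kappa\ge1$ pigeons. By Lemma 9, it costs at least $(1-o(1))(\kappa+1)\nu^2$ clauses. Over all these steps,
$$\sum\kappa\nu^2\ \ge\sum_{\sqrt n<t\le n}t^2=\Big(\frac13-o(1)\Big)n^3 .$$
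This proves the second lower bound of Theorem 3.

For the first, we also count the hole constraints. Krapivin, Przybocki, and Subercaseaux [14, Theorem 2] prove that every CNF encoding of "at most one" on $N\ge8$ variables, with any auxiliary variables, has at least $2N+\sqrt{N+1}-2$ clauses.

If $\kappa\le k$ for fixed $k$, the encodings for the new formula therefore add $(2-o(1))\nu^2$ further clauses. Since $\kappa+3\ge\kappa(1+3/k)$, the total is at least $(\frac13+\frac1k-o(1))n^3$.

## 6 A matching DRAT proof

Fix $k$, and let $n$ be large. The long terms in the example of Section 2.3 arise when a removed pigeon sits in a removed hole. Each of our steps reorders $2k$ pigeons so that this cannot happen in the next step. The $k^2$ corresponding variables are then omitted.

We display the RAT literal in bold, as in [10]. No deletions are needed.

### 6.1 The step

The old formula has pigeons $A=\{a_1,\dots,a_k\}$ and holes $B=\{b_1,\dots,b_k\}$, and omits exactly the variables in $A\times B$. The step removes $A$ and $B$. In the very first step, $A=B=\emptyset$.

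For $p\notin A$ and $h\notin B$, the *routes* from $p$ to $h$ are the term $x_{ph}$ and the terms $x_{pb_t}\wedge x_{a_th}$. If each hole holds at most one pigeon, then at most one pigeon has a true route to $h$.

Choose a set $C$ of $2k$ pigeons outside $A$, a subset $A'\subset C$ of size $k$, and a set $B'$ of $k$ holes outside $B$. The *control variables* are the variables in $(A\cup C)\times(B\cup B')$. An assignment $\alpha$ to them, viewed as a term, is *legal* if it puts at most one pigeon in each hole.

Under a legal $\alpha$, at most $k$ pigeons of $C$ have a true route into $B'$. So we can choose a permutation $\pi_\alpha$ of $C$ such that no pigeon of $\pi_\alpha(A')$ has one. The terms of $x'_{ph}$ are:

- for $p\notin A\cup C$, the routes from $p$ to $h$;
- for $p\in C$, the non-contradictory terms $\alpha\wedge R$, where $\alpha$ is legal and $R$ is a route from $\pi_\alpha(p)$ to $h$.

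The variables in $A'\times B'$ have no terms, and we omit them. Condition (H) follows from the uniqueness of routes. Condition (P) holds with $S_p=A\cup C\cup\{p\}$, because the pigeons of $A$ cannot sit in $B$.

### 6.2 Definition clauses

We combine Chen's product encoding [5] with the bitwise encoding [9]. Give each pigeon a permanent binary name of $2\lambda$ bits, where $2^\lambda=O(\sqrt n)$. Each hole $h$ has a register $y_h$ of $2\lambda$ variables. We maintain the following invariant:

> **(I)** From $x_{ph}$, unit propagation either reaches a conflict, or sets $y_h$ to the name of $p$ and falsifies every other $x_{qh}$.

For the input formula, define each bit of $y_h$ as the disjunction of those $x_{ph}$ for which the name of $p$ has that bit set. This takes $O(n^2\log n)$ clauses, and the hole clauses give (I).

In a step, the new register $y'_h$ is defined by the first applicable rule:

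1. If some $x'_{ph}$ with $p\in C$ has a true term, take the name of the first such $p$.
2. If some $x_{a_th}$ is true, copy $y_{b_t}$ for the first such $t$.
3. Copy $y_h$.

Each bit is a function of $O_k(1)$ variables: the control variables, the $x_{qh}$ with $q\in A\cup C$, and the corresponding bits of the old registers. For each partial assignment to these variables that determines the bit, add the clause saying so. These clauses are RAT on the new bit, since all resolvents are tautologies.

For each $\beta\in\{0,1\}^\lambda$, define $u'_{h\beta}$ as the conjunction stating that the first half of $y'_h$ equals $\beta$. Define $v'_{h\beta}$ likewise for the second half. For each new variable $x'_{ph}$, where $p$ has the name $\beta\beta'$, add
$$\boldsymbol{\overline{x'_{ph}}}\vee u'_{h\beta}\qquad\text{and}\qquad\boldsymbol{\overline{x'_{ph}}}\vee v'_{h\beta'} .\tag{2}$$
These are RAT because $x'_{ph}$ has not yet occurred positively. Together with the definitions of $u'$ and $v'$, they encode "at most one pigeon in $h$" and establish (I) for the new formula.

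Finally, for each term $T$ of $x'_{ph}$, add
$$\boldsymbol{x'_{ph}}\vee\overline T .\tag{3}$$
The only resolvents are with (2). It therefore suffices to show that assuming $T$ propagates a conflict or sets $y'_h$ to the name of $p$. Suppose there is no conflict. We use (I) in three cases.

- If $p\notin C$ and $T=x_{ph}$, all $x_{qh}$ with $q\in A\cup C$ become false. Rule 3 applies, and $y_h$ holds the name of $p$.
- If $p\notin C$ and $T=x_{pb_t}\wedge x_{a_th}$, all other variables of the holes $b_t$ and $h$ become false. This falsifies every route from $C$ to $h$. Rule 2 applies, and $y_{b_t}$ holds the name of $p$.
- If $p\in C$, all control variables and all variables of $h$ become assigned, with at most one pigeon per hole. By the uniqueness of routes, rule 1 selects $p$.

### 6.3 Deriving the pigeon clauses

Let $P'_p=\bigvee_hx'_{ph}$.

For $p\notin C$, each clause $P'_p\vee\overline x_{pb_t}$ is RUP. Under its negation, (3) falsifies every literal in the old pigeon clause of $a_t$. Once these clauses are added, $P'_p$ is RUP, because its negation falsifies the old pigeon clause of $p$.

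For $p\in C$, each clause $P'_p\vee\overline\alpha$ is RUP. If $\alpha$ is illegal, (I) gives a conflict. Otherwise let $q=\pi_\alpha(p)$. If $\alpha$ makes some $x_{qb_t}$ true, then each literal in the pigeon clause of $a_t$ is falsified by $\alpha$ or by (3). If not, the same holds for the pigeon clause of $q$. Resolving away the control variables then gives $P'_p$ in $O_k(1)$ steps.

### 6.4 Total length

We stop at the first size $\nu\le\sqrt n$. For each omitted variable, we introduce a fresh variable with a negative unit clause. By (I), every clause of PHP($\nu$) is then RUP, and Cook's proof [6] finishes with $O(\nu^4)=O(n^2)$ clauses.

A step from size $\nu$ adds at most $2\nu^2+O(n)$ clauses (2), at most $(k+1)\nu^2+O_k(n)$ clauses (3), and $O_k(n^{3/2}\log n)$ other clauses. After the first step, the sizes fall by $k$ each time. The length is therefore at most
$$\frac{k+3}{3k}\,n^3+O_k(n^{5/2}\log n).$$
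This matches the first lower bound of Section 5.2. Since $k$ is arbitrary, it also matches the second, which completes the proof of Theorem 3. ∎

For $k=1$, no reordering and no omitted variables are needed, because $x_{pb_1}$ already propagates $\overline x_{a_1b_1}$. So the constant $4/3$ is attained with exactly the sequence of formulas used in [6] and [10].

## 7 Conclusion

Within the style of Section 2.3, removing several pigeons per step improves the optimal leading constant from $4/3$ to $1/3$, and it cannot improve the exponent. With monotone definitions, a step of polynomial size removes only polylogarithmically many pigeons. A subcubic DRAT proof must therefore leave this style, for example by placing further layers of variables between one pigeonhole formula and the next.

We have not optimized the exponents $8$ and $17$. Is $n-m=O(d)$ for every $d$-query reduction, so that cycle walking is optimal up to a constant factor? Also, a term with many negative literals can test whether any of a large set of pigeons occupies a hole, and our query trees cannot. Does the exponential lower bound survive when such terms are allowed?
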